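\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hone}{\hat{\mathbf{1}}}
\newcommand{\hp}{\tfrac{\pi}{2}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Hearing the Target in Shallow ReLU Models:\\ A Tale of Hadamard Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the squared loss of a two-layer ReLU network with $k$ neurons and $k$ Gaussian inputs, fitted to an orthonormal target network, and ask whether the eigenvalues of the Hessian reveal that the target has been found. For all large $k$, and with no symmetry assumption on the weights $W$, we prove that: (a) the Hessian at $W$ has the same spectrum as at the target if and only if $W$ is a signed permutation matrix or $\sqrt{k-1}\,W$ is a Hadamard matrix; (b) among critical points, the smallest eigenvalue alone identifies the global minima. It equals $\frac14-\frac1{2\pi}$ there, and is lower by at least $(1-o(1))/(\pi^2\sqrt k)$ at every other critical point. The constant $1/\pi^2$ is sharp. Thus points with loss of order $k$ can imitate the target's spectrum exactly, but no spurious minimum can.
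\end{abstract}

\section{Introduction}

The Hessian spectrum is widely used to judge the solutions found in training neural networks, most prominently through the hypothesis that flat minima generalize well \cite{HS,Keskar}. This use presumes that eigenvalues carry information about the point at which they are measured. Analytic work has mostly run in the other direction: a minimum is described first, and its spectrum is then computed.

In this paper we study the inverse problem in the student--teacher model
\begin{equation}\label{eq:loss}
\cL(W)=\frac12\,\EE_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^k\phi(w_i\cdot x)-\sum_{l=1}^k\phi(v_l\cdot x)\Big)^2\Big],\qquad \phi(z)=\max\{z,0\}.
\end{equation}
Here $d\ge k$, and $w_i$, $v_l$ are the rows of the $k\times d$ matrices $W,V\in M(k,d)$. The $v_l$ are orthonormal, so after a rotation we may take $v_l=e_l$. The global minima are the row permutations of $V$, and $\cL$ is $C^2$ wherever all rows of $W$ are non-zero \cite[Theorem 1, Lemma 1]{SYS}. \emph{All weight matrices below, critical points included, are assumed to have non-zero rows.}

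Arjevani and Field \cite{AF} computed the spectrum of $\nabla^2\cL$ at $V$ and at three symmetric families of spurious minima. For one family, called type A, the entire spectrum lies within $O(k^{-1/2})$ of the spectrum at $V$, although the loss stays away from zero. This raises a question in the spirit of Kac \cite{Kac}: \emph{can one hear the target?} Which weights reproduce its spectrum exactly, and how close can a spurious minimum come?

Section~\ref{sec:main} states the answers and relates them to earlier work. Sections~\ref{sec:method} and~\ref{sec:crit} describe the method and reduce the theorems to five statements, of which the four longer ones are proved in the appendix.

\section{Main results and related work}\label{sec:main}

\paragraph{The isospectral set.}
A \emph{Hadamard matrix} is a square matrix with entries $\pm1$ and pairwise orthogonal rows.

\begin{theorem}\label{thm:iso}
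There is an absolute constant $k_0$ such that, for $d=k\ge k_0$, the Hessians $\nabla^2\cL(W)$ and $\nabla^2\cL(V)$ have the same eigenvalues, counted with multiplicity, if and only if
\begin{enumerate}
\item $W$ is a signed permutation matrix, or
\item $\sqrt{k-1}\,W$ is a Hadamard matrix.
\end{enumerate}
In the second case $\cL(W)\ge\frac{\pi-3}{4\pi}k-O(1)$.
\end{theorem}

So, for large $k$, the spectrum identifies the target neurons up to order and sign precisely when there is no Hadamard matrix of order $k$. It always does so if $4\nmid k$, and never if $k$ is a power of two. Hadamard's conjecture predicts that it fails at every multiple of four.

\paragraph{The smallest eigenvalue at critical points.}
The smallest eigenvalue at a global minimum is $\lambda_*=\frac14-\frac1{2\pi}$ \cite{AF,SYS}. Once the gradient vanishes, this single number certifies global optimality.

\begin{theorem}\label{thm:gap}
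As $k\to\infty$, uniformly in $d\ge k$,
\[
\sup\big\{\lmin(\nabla^2\cL(W))\;:\;\nabla\cL(W)=0,\ \cL(W)>0\big\}
=\frac14-\frac1{2\pi}-\frac{1+o(1)}{\pi^2\sqrt k}.
\]
The type II minima of \cite{AF,AF0} attain the supremum to this order.
\end{theorem}

\begin{corollary}\label{cor:cond}
For $d=k$ large, the condition number of the Hessian at any non-degenerate spurious minimum is at least $1+k^{-1/2}$ times the condition number at $V$.
\end{corollary}

\paragraph{Spectra at symmetric minima.}
Spurious minima of \eqref{eq:loss} were first established, with computer assistance, in \cite{SS}. Symmetric families and their spectra were obtained in \cite{AF0,AF,AF2}, and further families are studied through a block ansatz in \cite{HLS}. The closest result to Theorem~\ref{thm:gap} is due to Arjevani \cite[Table 2]{Hidden}, who refined the eigenvalue expansions at $V$ and at three spurious families. His value for the smallest type II eigenvalue is $\lambda_*-1/(\pi^2\sqrt k)$ up to lower-order terms, so the lower bound in Theorem~\ref{thm:gap} is known. Our contribution is the upper bound, which covers every critical point, symmetric or not. More recent work explains spectral clusters by hidden or approximate symmetries \cite{Origin,KR}, again passing from weights to eigenvalues. An inverse problem of another kind, recovery from learning curves in quadratic networks, is studied in \cite{Yang}. We know of no earlier counterpart to Theorem~\ref{thm:iso}.

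\paragraph{Flatness and generalization.}
Spectral notions of flatness can be changed by rescaling adjacent layers \cite{Dinh}, and flattest interpolants need not generalize \cite{WLM}. The loss \eqref{eq:loss} has neither a rescaling symmetry nor a finite sample. In this setting, the type A example led \cite{AF} to conclude that the spectrum cannot separate global from spurious minima. Theorem~\ref{thm:gap} shows that this is a matter of resolution. Measured to accuracy $o(k^{-1/2})$, one eigenvalue separates the global minima from all spurious ones. The separation runs against the flat minima hypothesis: each spurious minimum has a direction flatter than every direction at the target.

\paragraph{Proof technique.}
Theorem~\ref{thm:iso} follows the pattern of Ambarzumian's theorem \cite{Amb}, in which trace information is combined with the variational characterization of the lowest eigenvalue. Here three spectral moments and two-neuron test vectors force the student neurons to be orthogonal, and force the residual part of the Hessian to vanish. Hadamard matrices appear on solving the resulting equations. For Theorem~\ref{thm:gap} we test the Hessian on infinitesimal rotations of the student. A large smallest eigenvalue pins each neuron close to a target direction or its opposite. Stationarity, on the other hand, forces a neuron with the wrong sign to tilt by a definite angle.

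\section{The method: separating the student from the target}\label{sec:method}

We write $|\cdot|$ for the Euclidean norm of a vector or of a perturbation $\delta\in M(k,d)$, whose rows are denoted by $\delta_i$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $B[y]$ is the quadratic form of $B$ at $y$. The all-ones vector of $\R^k$ is $\one$, and $\hone=\one/\sqrt k$. We use the normalization
\[
G=2\pi\nabla^2\cL(W),\qquad c=2\pi\lambda_*=\hp-1\approx0.5708 .
\]

\subsection{The blocks of the Hessian}
Put $r_i=|w_i|$, $u_i=w_i/r_i$ and $P_i=I-u_iu_i^\top$, and let $U=[u_{il}]$ have rows $u_i$. For $i\ne j$ set
\[
t_{ij}=u_i\cdot u_j,\qquad a_{ij}=\arcsin t_{ij},\qquad s_{ij}=(1-t_{ij}^2)^{1/2},\qquad n_{ij}=P_iu_j/s_{ij},
\]
with $n_{ij}=0$ if $s_{ij}=0$. The matrices $T=[t_{ij}]$ and $A=[a_{ij}]$ are given \emph{zero diagonal}. Define
\begin{gather*}
S_{ij}=s_{ij}\big(u_iu_j^\top+n_{ij}n_{ji}^\top\big),\qquad
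X_i=\sum_{j\ne i}r_js_{ij}\,n_{ij}n_{ij}^\top,\qquad
Y_i=\sum_{l\le k}\frac{P_ie_le_l^\top P_i}{(1-u_{il}^2)^{1/2}},
\end{gather*}
omitting any term with $|u_{il}|=1$. On the plane of $u_i$ and $u_j$, the matrix $S_{ij}$ is $s_{ij}$ times the reflection that exchanges them, and it vanishes on the orthogonal complement. In particular it is symmetric and traceless. The formulas of \cite[Section 4.1.1]{SS}, extended by continuity to parallel vectors, read
\begin{gather}
2\pi\nabla_{w_i}\cL=\tr(X_i-Y_i)\,u_i+\pi w_i+\sum_{j\ne i}(\hp+a_{ij})w_j-\sum_{l\le k}(\hp+\arcsin u_{il})e_l,\label{eq:grad}\\
G_{ii}=\pi I+R_i,\qquad G_{ij}=(\hp+a_{ij})I+S_{ij}\quad(i\ne j),\label{eq:blocks}\\
r_iR_i=\tr(X_i-Y_i)\,P_i+X_i-Y_i.\label{eq:R}
\end{gather}
From now on $d=k$, except in Lemma~\ref{lem:pad}.

The target and the norms $r_i$ enter $G$ only through the \emph{residual blocks} $R_i$. Let $G(U,R)$ denote the matrix \eqref{eq:blocks} for arbitrary unit vectors $u_i$ and arbitrary symmetric $R_i$ with $R_iu_i=0$. Its Gauss--Newton part is
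\[
G(U,0)[\delta]=2\pi\,\EE\Big[\Big(\sum_i 1\{u_i\cdot x>0\}\,\delta_i\cdot x\Big)^2\Big].
\]
The function being squared has odd part $\frac12\sum_i\delta_i\cdot x$ and mean $\sum_ip_i/\sqrt{2\pi}$, where $p_i=u_i\cdot\delta_i$. Hence
\begin{equation}\label{eq:G0}
G(U,0)\succeq G_0,\qquad G_0[\delta]:=\hp\Big|\sum_i\delta_i\Big|^2+\Big(\sum_ip_i\Big)^2 .
\end{equation}
Since $\arcsin$ has non-negative Taylor coefficients, the Schur product theorem gives
\begin{equation}\label{eq:schur}
A\succeq-\hp I.
\end{equation}

\subsection{The Hessian as a sum of squares with defects}
Let $m=\sum_ir_i$ and
\[
\sigma_i=\sum_l(1-u_{il}^2)^{1/2}-(k-1),\qquad
\tau_i=\sum_{j\ne i}r_j(1-s_{ij}),\qquad
\epsilon_i=\frac{k-m+\sigma_i+\tau_i}{r_i}.
\]
Note that $Y_i-P_i\succeq0$ has trace $\sigma_i$. The number $\sigma_i$ measures the distance of $u_i$ from the target axes, and $\tau_i$ its overlap with the other neurons. Let $\dot\theta_{ij}=-n_{ij}\cdot\delta_i/r_i-n_{ji}\cdot\delta_j/r_j$. If $s_{ij}\neq0$, this is the derivative along $\delta$ of the angle between $w_i$ and $w_j$.

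\begin{lemma}\label{lem:form}
For all $W$ and $\delta$,
\begin{equation}\label{eq:form}
G[\delta]-c|\delta|^2=G_0[\delta]+\Theta[\delta]+\Gamma[\delta]-\sum_i\epsilon_i|P_i\delta_i|^2-\sum_i\frac{(Y_i-P_i)[\delta_i]}{r_i},
\end{equation}
where $\Theta[\delta]=\sum_{i<j}r_ir_js_{ij}\dot\theta_{ij}^2$ and $\Gamma[\delta]=\sum_{i\ne j}\big(a_{ij}\,\delta_i\cdot\delta_j-(1-s_{ij})p_ip_j\big)$.
\end{lemma}
\begin{proof}
We have $\tr(X_i-Y_i)=1-r_i(1+\epsilon_i)$, so $R_i=-(1+\epsilon_i)P_i+r_i^{-1}(X_i-(Y_i-P_i))$. Substitute this in \eqref{eq:blocks}. The terms containing the vectors $n_{ij}$ add up to $\Theta[\delta]$. The rest is collected using $|P_i\delta_i|^2=|\delta_i|^2-p_i^2$.
\end{proof}

At $W=I$ the Hessian is $G_*=G(I,0)$. Only $G_0$ and $\Theta[\delta]=\sum_{i<j}(\delta_{ij}+\delta_{ji})^2$ survive on the right of \eqref{eq:form}, so
\begin{equation}\label{eq:star}
cI\preceq G_*\preceq(c+2)I+G_0 .
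\end{equation}
The eigenvalue $c$ is attained at $\delta=(e_i-e_j)(e_i+e_j)^\top$ for each pair $i\ne j$.

\subsection{Spectral rigidity and Hadamard matrices}
The first half of the proof of Theorem~\ref{thm:iso} makes no use of \eqref{eq:R}.

\begin{prop}\label{prop:rigid}
For $k$ large, $G(U,R)$ is isospectral to $G_*$ if and only if $U$ is orthogonal and $R_1=\dots=R_k=0$.
\end{prop}

It remains to find the orthogonal students for which \eqref{eq:R} vanishes. Taking traces shows that $R_i=0$ if and only if $X_i=Y_i$. Suppose that $U$ is orthogonal with entries $\pm k^{-1/2}$ and that every $r_i$ equals $r$. Then $X_i=rP_i$ and $Y_i=(1-1/k)^{-1/2}P_i$, and these agree for $r=(1-1/k)^{-1/2}$. Apart from signed permutations, there are no other solutions.

\begin{lemma}\label{lem:had}
Let $k\ge7$ and let $U$ be orthogonal. Then $X_i=Y_i$ for all $i$ if and only if $W$ is a signed permutation matrix or $\sqrt{k-1}\,W$ is a Hadamard matrix.
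\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
The equivalence is Proposition~\ref{prop:rigid} together with Lemma~\ref{lem:had}. For unit vectors with $u\cdot u'=t$, the kernel formula of \cite{CS} is $2\pi\,\EE[\phi(u\cdot x)\phi(u'\cdot x)]=1+\hp t+\psi(t)$, where
\[
\psi(t)=t\arcsin t+\sqrt{1-t^2}-1=\tfrac12t^2+O(t^4),\qquad\psi(1)=c.
\]
The terms $1$ and $\hp t$ contribute non-negatively to $\cL$. In the Hadamard case, therefore, $4\pi\cL(W)\ge ck(r^2+1)-2rk^2\psi(k^{-1/2})=(\pi-3)k+O(1)$.
\end{proof}

\section{The smallest eigenvalue at spurious critical points}\label{sec:crit}

The upper bound in Theorem~\ref{thm:gap} is a uniqueness statement.

\begin{prop}\label{prop:unique}
Fix $0<\gamma_0<2/\pi$. For $k$ large, every critical point $W\in M(k,k)$ with $G\succeq(c-\gamma_0/\sqrt k)I$ is a permutation matrix.
\end{prop}

The constant arises as follows. Rotating one neuron against a suitable partner shows that its angle to the nearest target axis is at most about $2\gamma_0/\sqrt k$. The rows of $W$ must sum approximately to $\one$. So if neuron $i$ is near $-e_i$, the off-diagonal entries of column $i$ sum to about $2$, and have norm at least about $2/\sqrt k$. Stationarity makes this norm about $\pi/2$ times the angle of neuron $i$. A wrong sign therefore requires $\pi\gamma_0\ge2$. Most of the proof is spent in reaching the regime where these approximations are valid, starting from an arbitrary critical point.

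For the matching lower bound we use the type II family of \cite{AF0}, as recalled in \cite[Sections 4 and D.1]{AF}. For all large $k$ it is a critical point whose entries, for distinct $i,j<k$, do not depend on $i,j$ and satisfy
\begin{equation}\label{eq:II}
\begin{gathered}
w_{ii}=1+O(k^{-2}),\qquad w_{ij}=O(k^{-2}),\qquad w_{ik}=O(k^{-1}),\\
w_{kj}=\tfrac4{\pi k}+O(k^{-3/2}),\qquad w_{kk}=-1+O(k^{-1}).
\end{gathered}
\end{equation}
The next lemma recovers what we need from \cite{Hidden} by a short argument from \eqref{eq:form}.

\begin{lemma}\label{lem:II}
At the type II critical points, $\lmin(G)\ge c-\frac{2}{\pi\sqrt k}-O(k^{-1})$.
\end{lemma}

\begin{lemma}\label{lem:pad}
Let $d>k$. Appending $d-k$ zero columns to a critical point in $M(k,k)$ gives a critical point with the same loss and the same smallest eigenvalue. Every critical point in $M(k,d)$ with $G\succ0$ arises in this way.
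\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:cond}]
The theorem follows from the three statements above on dividing by $2\pi$. At a local minimum $R_i\succeq-\pi I$, so $G\succeq G_0-\pi I$ by \eqref{eq:G0}, and $\lambda_{\max}(G)\ge\hp k-\pi$. Also $\lambda_{\max}(G_*)=\hp k+O(1)$ by \cite[Theorem 2]{AF}. The ratio of the condition numbers is thus at least $1+(2-o(1))/(\pi c\sqrt k)$, and $\pi c<2$.
\end{proof}

\section{Conclusion}

In the orthonormal student--teacher model the inverse spectral problem at the target has an exact answer. Up to signs, the only imitations of the target are rescaled Hadamard matrices. None of them is stationary, and the critical points that come closest in smallest eigenvalue are, to leading order, the type II minima.

Both theorems concern large $k$, and we have not computed the thresholds. The points listed in Theorem~\ref{thm:iso} remain isospectral to the target for every $k\ge2$ and, after appending zero columns, for every $d\ge k$. We have not shown that the list is complete for small $k$ or for $d>k$.

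\appendix

\paragraph{Guide to the appendix.}
Appendices~\ref{app:rigid} and~\ref{app:had} complete the proof of Theorem~\ref{thm:iso}. Appendices~\ref{app:unique} and~\ref{app:rest} complete the proof of Theorem~\ref{thm:gap} and do not depend on the first two. Throughout, $k$ is large, and all $O(\cdot)$ and $o(\cdot)$ bounds are uniform in the matrices and indices under consideration. For vectors they refer to $|\cdot|$, and for matrices to $\|\cdot\|$.

\section{Spectral rigidity: proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

If $U$ is orthogonal, then $G(U,0)[\delta U]=G_*[\delta]$, so the spectra agree. Conversely, let $G=G(U,R)$ be isospectral to $G_*$. Split each diagonal block into a scalar part and a traceless part:
\[
D_i=k^{-1}\tr R_i,\qquad S_{ii}=R_i-D_iI,\qquad E=A+\diag(D_i),\qquad N=\hp\one\one^\top+E .
\]
Then $G-\hp I=N\otimes I+S$, where $S=[S_{ij}]$ has traceless blocks. Put
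\[
\eta=\|E\|_F,\qquad\rho^2=\sum_i\|S_{ii}\|_F^2,\qquad K=k\eta^2+\rho^2,\qquad\ell=\one^\top E\one .
\]
We must show that $K=0$. Note that $\sum_i\|R_i\|_F^2=\rho^2+k\sum_iD_i^2\le K$. Since $U$ is square, $\|U^\top U-I\|_F=\|T\|_F\le\eta$, and so
\begin{equation}\label{eq:Rsum}
\sum_{j\ne i}R_i[u_j]=\tr(R_iU^\top U)=kD_i+O(\eta\|R_i\|_F).
\end{equation}

\subsection{The first two moments}
Equality of traces gives $\sum_iD_i=0$. Hence $\ell=\one^\top A\one\ge-\hp k$ by \eqref{eq:schur}. As $\|S_{ij}\|_F^2=2(1-t_{ij}^2)$ for $i\neq j$, equality of the second moments of $G-\hp I$ and $G_*-\hp I$ gives
\begin{equation}\label{eq:m2}
\pi k\ell+K=2\|T\|_F^2\le2K/k .
\end{equation}
It follows that $-K/(\pi k)\le\ell\le0$, that $K=O(k^2)$, and that $\eta=O(\sqrt k)$.

\subsection{Operator bounds}
We claim that
\begin{equation}\label{eq:op}
\|R_i\|=O(1),\qquad\|E\|=O(1).
\end{equation}
Since $G\succeq0$, every $R_j\succeq-\pi I$. Let $\xi$ be a unit eigenvector for the largest eigenvalue $\lambda\ge0$ of $R_i$. By \eqref{eq:G0},
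\[
(G+\pi I)[\delta]\ge k\sum_l\langle\hone e_l^\top,\delta\rangle^2+k\langle U/\sqrt k,\delta\rangle^2+\lambda\langle e_i\xi^\top,\delta\rangle^2 .
\]
The $k+2$ unit vectors on the right have Gram matrix $I+o(1)$, because $|\sum_ju_j|^2\le k+k\eta=o(k^2)$. So the $(k+2)$-th largest eigenvalue of $G+\pi I$ is at least $\frac12\min(k,\lambda)$. It is at most $c+2+\pi$ by \eqref{eq:star}, since $G_0$ has rank at most $k+1$. Thus $\lambda=O(1)$.

Next let $y\perp\one$ be a unit vector. The trace of $G-\hp I$ compressed to $\operatorname{span}(y,\hone)\otimes\R^k$ is $kE[y]+\hp k^2+\ell$. This is at most the sum of the $2k$ largest eigenvalues of $G_*-\hp I$, which by \eqref{eq:star} is at most $\hp k^2+3k$. Hence $E[y]\le3+\hp$. Also $E[\hone]\le0$, and $E\succeq-\frac{3\pi}2I$ by \eqref{eq:schur}. This proves \eqref{eq:op}.

\subsection{The third moment}
Because the blocks of $S$ are traceless,
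\[
\tr(G-\hp I)^3=k\tr N^3+3\sum_{i,j,l}N_{jl}\tr(S_{li}S_{ij})+\sum_{i,j,l}\tr(S_{ij}S_{jl}S_{li}).
\]
We show that each triple sum differs by $O(K)$ from its value for $G_*$.
\begin{enumerate}
\item \emph{Distinct indices.} Each summand is a bounded function of $(a_{ij},a_{jl},a_{li})$ that is smooth near $0$ and does not depend on $k$. It is therefore a constant, plus a linear form, plus $O(a_{ij}^2+a_{jl}^2+a_{li}^2)$. The last two parts sum to $O(k|\ell|+k\eta^2)=O(K)$.
\item \emph{First sum, $j=l\ne i$.} The summand is $2(\hp+D_j)(1-t_{ij}^2)$. The total deviation is $O(\eta^2)$, since $\sum_jD_j=0$ and $D_j=O(1)$.
\item \emph{First sum, $i=j\ne l$, and symmetrically $i=l\ne j$.} The summand is $-N_{il}\,t_{il}s_{il}R_i[n_{il}]$. By Cauchy--Schwarz the total is $O\big(\sqrt k\,\eta\,(\sum_i\|R_i\|_F^2)^{1/2}\big)=O(K)$.
\item \emph{Second sum, exactly two equal indices.} The summand is $\tr(S_{ii}S_{ij}^2)=R_i[u_j]-2D_i(1-t_{ij}^2)$. By \eqref{eq:Rsum}, $\sum_iD_i=0$ and Cauchy--Schwarz, the total is $O(K)$.
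\item \emph{All indices equal.} By \eqref{eq:op} the total is $O(\rho^2)$.
\end{enumerate}
On the other hand,
\[
\tr N^3=(\hp k)^3+\tfrac{3\pi}4\big(\pi k\ell+2|E\one|^2\big)+\tr E^3,
\]
and $\tr E^3=O(\eta^2)$ by \eqref{eq:op}. Equality of third moments thus gives $\pi k\ell+2|E\one|^2=O(K/k)$. With \eqref{eq:m2},
\begin{equation}\label{eq:m3}
K=2|E\one|^2+O(K/k).
\end{equation}
Since $|E\one|^2\le k\|E\|^2$, we obtain $K=O(k\eta^2)$, $\eta=O(1)$ and $\ell=O(\eta^2)$. It now suffices to prove that $\eta=0$.

Let $\Pi=I-\hone\hone^\top$. We have $\|\Pi E\Pi\|_F^2=\eta^2-2|E\one|^2/k+\ell^2/k^2$, so \eqref{eq:m3} yields
\begin{equation}\label{eq:small}
k\|\Pi E\Pi\|_F^2+\rho^2=O(\eta^2).
\end{equation}
Moreover $E-\Pi E\Pi=x\one^\top+\one x^\top$ with $x=E\one/k-\ell\one/(2k^2)=O(\eta/\sqrt k)$. Consequently
\begin{equation}\label{eq:small2}
\max_{i,j}|E_{ij}|=O(\eta/\sqrt k),\qquad\sum_iD_i^2=O(\eta^2/k),\qquad\sum_i\|R_i\|_F^2=O(\eta^2).
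\end{equation}

\subsection{The lowest eigenvalue}
The moments leave the vector $x$ undetermined. To remove it we use $B=G-cI\succeq0$ and the test vectors $f_{ij}=(e_i-e_j)(u_i+u_j)^\top$. For distinct $i,j,l$ put $v=u_i+u_j$ and $v'=u_i+u_l$. Since $S_{ij}v=s_{ij}v$ and $S_{il}v'=s_{il}v'$, equation \eqref{eq:blocks} gives
\begin{align*}
B[f_{ij}]&=4(1+t_{ij})(1-s_{ij}-a_{ij})+R_i[u_j]+R_j[u_i],\\
\langle f_{ij},Bf_{il}\rangle&=(v\cdot v')(1-s_{ij}-s_{il}-a_{ij}-a_{il}+a_{jl})+v^\top S_{jl}v'+u_j^\top R_iu_l .
\end{align*}
To first order, $v\cdot v'=1+a_{ij}+a_{il}+a_{jl}$ and $v^\top S_{jl}v'=1+a_{ij}+a_{il}$. Hence
\begin{align}
B[f_{ij}]&=-4a_{ij}+R_i[u_j]+R_j[u_i]+O(a_{ij}^2),\label{eq:diagB}\\
\langle f_{ij},Bf_{il}\rangle&=-a_{ij}-a_{il}+u_j^\top R_iu_l+O(a_{ij}^2+a_{il}^2+a_{jl}^2).\label{eq:offB}
\end{align}
By \eqref{eq:Rsum}, \eqref{eq:small2} and \eqref{eq:diagB}, the non-negative numbers $B[f_{ij}]$ sum to $O(\sqrt k\,\eta^2)$. Markov's inequality, with \eqref{eq:small} and \eqref{eq:small2}, provides an index $i$ for which
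\[
\sum_{j\ne i}B[f_{ij}]=O(\eta^2/\sqrt k),\qquad k|\Pi E\Pi e_i|^2+|Ee_i|^2+\|R_i\|_F^2=O(\eta^2/k).
\]
Fix this $i$, and regard the terms of \eqref{eq:offB} as matrices indexed by $j,l\ne i$. Three of them have Frobenius norm $O(\eta/\sqrt k)$:
\begin{itemize}
\item the matrix $[\langle f_{ij},Bf_{il}\rangle]$, because it is positive semidefinite with trace $O(\eta^2/\sqrt k)$;
\item the matrix $[u_j^\top R_iu_l]$, because $\|U\|^2\le1+\eta=O(1)$;
\item the error term, whose squared norm is $O\big(\|A\|_{\max}^2(k|Ee_i|^2+\eta^2)\big)=O(\eta^4/k)$, where $\|A\|_{\max}$ is the largest absolute entry.
\end{itemize}
Therefore
\[
2(k-3)|Ae_i|^2\le\sum_{j,l\ne i,\ j\ne l}(a_{ij}+a_{il})^2=O(\eta^2/k).
\]
Also $|D_i|\le\|R_i\|_F/\sqrt k=O(\eta/k)$, so $Ee_i=O(\eta/k)$. It follows that $\Pi E\one=k(\Pi Ee_i-\Pi E\Pi e_i)=O(\eta)$, and then $|E\one|^2=|\Pi E\one|^2+\ell^2/k=O(\eta^2)$. By \eqref{eq:m3}, $k\eta^2\le K=O(\eta^2)$. For large $k$ this forces $\eta=0$. \qed

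\section{Vanishing residual blocks: proof of Lemma~\ref{lem:had}}\label{app:had}

Sufficiency was checked in Section~\ref{sec:method} for Hadamard matrices. For signed permutations, $X_i=Y_i=P_i$.

For necessity, note that $X_i=\sum_{j\ne i}r_ju_ju_j^\top$, so
\begin{equation}\label{eq:eig}
Y_iu_j=r_ju_j\qquad(j\ne i).
\end{equation}
If $u_i$ lies on a coordinate axis, then $Y_i=P_i$. Otherwise $Y_i=P_i\Delta_iP_i$, where $\Delta_i$ is diagonal with entries $\Delta_{il}=(1-u_{il}^2)^{-1/2}\ge1$.

\emph{Suppose that some $r_j=1$.} Then $(Y_i-P_i)[u_j]=0$ for each $i\ne j$, so $u_i$ and $u_j$ have disjoint supports. (If $u_i$ lies on an axis, this holds by orthogonality.) Since the columns of $U$ are unit vectors, $u_j$ lies on an axis. Thus $Y_j=P_j$, and \eqref{eq:eig} shows that every $r_i$ equals $1$. The same argument now applies to each row, and $W$ is a signed permutation matrix.

\emph{Suppose that no $r_j$ equals $1$.} Then no row lies on an axis, and \eqref{eq:eig} gives scalars $\beta_{ij}$ with
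\begin{equation}\label{eq:coord}
(\Delta_{il}-r_j)\,u_{jl}=\beta_{ij}\,u_{il}\qquad(j\ne i,\ l\le k).
\end{equation}
If $u_{il}=0$, then $\Delta_{il}=1$ and \eqref{eq:coord} makes column $l$ of $U$ vanish. So $U$ has no zero entries.

Fix $i$ and any $j\ne i$. On $\{u_i,u_j\}^\perp$ the forms $\Delta_i$ and $\Delta_j$ both agree with $\sum_hr_hu_hu_h^\top$. Hence the diagonal matrix $\Delta_i-\Delta_j$ has rank at most $4$, and $u_{il}=\pm u_{jl}$ for at least three values of $l$. For these, \eqref{eq:coord} gives $\Delta_{il}=r_j\pm\beta_{ij}$, so two diagonal entries of $\Delta_i$ coincide. A non-zero vector supported on those two coordinates and orthogonal to $u_i$ is an eigenvector of $Y_i$. By \eqref{eq:eig}, the common entry equals $r_h$ for some $h\ne i$. Now \eqref{eq:coord} gives first $\beta_{ih}=0$ and then $\Delta_i=r_hI$.

Thus $|u_{il}|=k^{-1/2}$ for all $i,l$, and \eqref{eq:eig} gives $r_j=\sqrt{k/(k-1)}$ for all $j$. \qed

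\section{Critical points: proof of Proposition~\ref{prop:unique}}\label{app:unique}

Let $\gamma=\gamma_0/\sqrt k$, and let $W$ be critical with $G\succeq(c-\gamma)I$.

\subsection{The stationarity equations}
Let $\chi(t)=\arcsin t-t$, applied entrywise to vectors. Comparing Taylor coefficients shows that on $[-1,1]$,
\[
\tfrac12t^2\le1-\sqrt{1-t^2}\le t^2,\qquad
\tfrac12t^2\le\psi(t)\le\min\{ct^2,\tfrac12t\arcsin t\},\qquad
0\le\chi(t)/t\le ct^2 .
\]
In particular $\tau_i$, $\sum_{j\neq i}r_ja_{ij}^2$ and $\sum_{j\ne i}r_j\psi(t_{ij})$ agree up to constant factors.

Let $\bar e_i$ be a vector among $\pm e_1,\dots,\pm e_k$ nearest to $u_i$, and let $\alpha_i$ be the angle between them. Then $\sigma_i=\sin\alpha_i-\sum_l(1-(1-u_{il}^2)^{1/2})$, where $l$ runs over the other $k-1$ coordinates, each of which has $u_{il}^2\le\frac12$. Hence $\sin\alpha_i-0.6\sin^2\alpha_i\le\sigma_i\le\sin\alpha_i$. Also $\chi(\cos\alpha)=c-\alpha+O(\alpha^2)$. With $\Psi_i=\sum_l\psi(u_{il})$, these facts give
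\begin{gather*}
\alpha_i=O(\sigma_i),\qquad\sigma_i=\alpha_i+O(\alpha_i^2),\qquad\chi(u_i)+\sigma_iu_i=c\,\bar e_i+O(\alpha_i^2),\\
\tfrac12\le\Psi_i\le c,\qquad\Psi_i=c-O(\alpha_i^2).
\end{gather*}

Put $b=\sum_iw_i-\one$. Using $\tr(X_i-Y_i)=1-r_i(1+\epsilon_i)$, the vanishing of \eqref{eq:grad} reads
\begin{equation}\label{eq:G}
\sum_{j\ne i}a_{ij}w_j+(c-\epsilon_i)w_i-\chi(u_i)+\hp b=0,
\end{equation}
and hence
\begin{equation}\label{eq:Ga}
\sum_{j\ne i}a_{ij}w_j+c(w_i-\bar e_i)+\hp b=O(\alpha_i^2+\tau_i+|m-k|).
\end{equation}
The inner product of \eqref{eq:G} with $u_i$ is
\begin{equation}\label{eq:rad}
m-k+cr_i+\sum_{j\ne i}r_j\psi(t_{ij})-\Psi_i+\hp u_i\cdot b=0 .
\end{equation}
Multiplying by $r_i$ and summing gives
\begin{equation}\label{eq:sum}
(m+c)(m-k)+\cP+\hp|b|^2+\hp\one\cdot b=0,
\end{equation}
where $\cP=c\sum_i(r_i-1)^2+\sum_{i\ne j}r_ir_j\psi(t_{ij})+\sum_ir_i(c-\Psi_i)$ is a sum of non-negative terms.

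\subsection{Rotations of the student}
If $\delta W^\top$ is skew-symmetric, then all $p_i$ and $\dot\theta_{ij}$ vanish. If also $\sum_i\delta_i=0$, then \eqref{eq:form} gives
\begin{equation}\label{eq:rot}
\tr\big(\delta^\top(A-\diag(\epsilon_i)+\gamma I)\,\delta\big)\ge0 .
\end{equation}
For any independent $y,y'\perp\one$ there is such a $\delta\ne0$ with columns in $\operatorname{span}(y,y')$. If $W$ is invertible, take
\begin{equation}\label{eq:wedge}
\delta=y(W^{-1}y')^\top-y'(W^{-1}y)^\top .
\end{equation}
Otherwise take $\delta=y\xi^\top$ with $0\neq\xi\in\ker W$. So $A-\diag(\epsilon_i)+\gamma I$ is not negative definite on any three-dimensional subspace of $\R^k$.

Given $\nu>0$, consider the principal submatrix of $A$ on the indices with $\epsilon_i>\gamma+\nu$. By the above, at most two of its eigenvalues are $\le\nu$. These are $\ge-\hp$ by \eqref{eq:schur}, and the trace is zero. Hence
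\begin{equation}\label{eq:count}
\#\{i:\epsilon_i>\gamma+\nu\}\le2+\pi/\nu .
\end{equation}

\subsection{Many neurons are aligned}
Put $h_i=\sigma_i+\tau_i$, $\beta=\max(1,|b|)$ and $\mu=\beta/\sqrt k$. If $m\ge k$, then \eqref{eq:sum} gives $k(m-k)\le\hp(\sqrt k|b|-|b|^2)$. So in all cases
\begin{equation}\label{eq:mup}
m-k\le\min\big(1,\hp|b|/\sqrt k\big).
\end{equation}
At most $k/4$ indices have $r_i>5$. By \eqref{eq:count}, at most $k/4$ have $\epsilon_i>\gamma+30/k$. Each remaining index satisfies $k-m+h_i\le O(k^{-1/2})$. Therefore $k-m\le O(k^{-1/2})$, and $h_i=O(\mu)$ for at least $k/2$ indices.

Now \eqref{eq:sum} gives $\cP+|b|^2=O(k\mu)$, so that $\mu=O(1)$. By Markov's inequality there is a set $\cI$ of at least $k/4$ indices on which $h_i+(r_i-1)^2=O(\mu)$.

Let $Q=\sum_jr_ju_ju_j^\top$. Then $\|Q-I\|_F^2=\sum_i(r_i-1)^2+\sum_{i\ne j}r_ir_jt_{ij}^2\le2\cP$, so $\|Q\|=O(\sqrt{k\mu})$. For all scalars $y_j$,
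\begin{equation}\label{eq:Q}
\Big|\sum_jy_jw_j\Big|^2\le\|Q\|\sum_jr_jy_j^2 .
\end{equation}
Applying this in \eqref{eq:Ga} with $i\in\cI$ gives $|b|^2=O(\mu\sqrt{k\mu})=O(\beta^{3/2}k^{-1/4})$. Hence $\beta=1$, and with \eqref{eq:mup},
\begin{equation}\label{eq:apriori}
\begin{gathered}
b=O(k^{-1/8}),\qquad\|Q\|=O(k^{1/4}),\qquad-O(k^{-1/2})\le m-k\le o(k^{-1/2}),\\
h_j=O(k^{-1/2})\quad\text{and}\quad r_j=1+o(1)\qquad(j\in\cI).
\end{gathered}
\end{equation}
By \eqref{eq:rad}, $r_i\le2$ for every $i$.

\subsection{Every neuron is aligned}
We first show that, for a perturbation of one or two neurons, the term $G_0$ can be cancelled at little cost by moving the neurons in $\cI$. Let $|\delta|=1$, with non-zero rows indexed by a set $F$ of size at most two. We claim that
\begin{equation}\label{eq:local}
\sum_{i\in F}\epsilon_i|P_i\delta_i|^2\le\gamma+\tfrac54\Theta[\delta]+\Gamma[\delta]+O\Big(k^{-3/4}+\sum_{i\in F}\sqrt{\tau_i/k}\Big).
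\end{equation}
Let $\cI'=\cI\setminus F$ and $n=|\cI'|$. Define $\delta'_j=-\frac1n\big(\sum_i\delta_i+(\sum_ip_i)u_j\big)$ for $j\in\cI'$, and $\delta'_j=0$ otherwise. Each row of $\delta'$ is $O(1/k)$. We estimate the terms of \eqref{eq:form} at $\delta+\delta'$.
\begin{itemize}
\item The mean $\bar u$ of the $u_j$ over $\cI'$ has $|\bar u|^2=O(k^{-3/4})$ by \eqref{eq:Q}, and $G_0[\delta+\delta']=O(|\bar u|^2)$.
\item We have $\Theta[\delta+\delta']\le\frac54\Theta[\delta]+5\Theta[\delta']$. Since $X_j\preceq P_jQP_j+\tau_jI$, also $\Theta[\delta']\le2\sum_jX_j[\delta'_j]/r_j=O(k^{-3/4})$.
\item For every $i$, Cauchy--Schwarz gives $\frac1n\sum_{j\in\cI'\setminus\{i\}}|t_{ij}|=O(\sqrt{\tau_i/k})$, which is $O(k^{-3/4})$ if $i\in\cI$. So $\Gamma[\delta+\delta']-\Gamma[\delta]$ is within the error term of \eqref{eq:local}.
\end{itemize}
Finally, $|\delta'|^2=O(1/k)$ and $\epsilon_j=O(k^{-1/2})$ on $\cI$. The inequality $G\succeq(c-\gamma)I$ now gives \eqref{eq:local}.

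For each $i$ choose a unit vector $\zeta_i$ orthogonal to all $u_l$ with $l\ne i$, such that $q_i=\zeta_i\cdot u_i\ge0$. Suppose that $q_i>0$, and pick $j\in\cI\setminus\{i\}$ with $a_{ij}=O(\sqrt{\tau_i/k})$. The perturbation with rows $\delta_i=r_iq_i\zeta_j$ and $\delta_j=-r_jq_j\zeta_i$ has $\delta W^\top$ skew-symmetric. Normalize it and apply \eqref{eq:local}, in which $\Theta=0$ and $|\Gamma|\le|a_{ij}|$. As $\epsilon_j\ge-o(k^{-1/2})$ and $r_jq_j\le1+o(1)$, we get
\begin{equation}\label{eq:pair}
\epsilon_i\le\Big(1+\frac1{r_i^2q_i^2}\Big)\Big(\gamma+o(k^{-1/2})+O\big(\sqrt{\tau_i/k}\big)\Big).
\end{equation}

We now prove that
\begin{equation}\label{eq:all}
h_i=O(k^{-1/2})\qquad\text{for every }i.
\end{equation}
We may assume that $h_i\ge k^{-1/2}$. Then $r_i\epsilon_i\ge(1-o(1))h_i$ and $\sqrt{\tau_i/k}=o(h_i)$.

\emph{Case $q_i\le\frac13$.} Take $\delta=e_i\zeta_i^\top$, for which $\Gamma[\delta]=0$. Since $q_i=\zeta_i\cdot(u_i-t_{il}u_l)\le s_{il}$ for each $l\ne i$,
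\[
r_i\Theta[\delta]=\sum_{l\ne i,\ s_{il}>0}r_l\frac{q_i^2t_{il}^2}{s_{il}}\le(q_i+q_i^2)\,\tau_i\le\tfrac49h_i .
\]
Also $|P_i\zeta_i|^2\ge\frac89$. So \eqref{eq:local} gives $(\frac89-\frac59-o(1))\,h_i/r_i\le O(k^{-1/2})$, and \eqref{eq:all} follows since $r_i\le 2$.

\emph{Case $q_i>\frac13$.} The bounds $0\le\chi(t)/t\le c$ imply $|P_i\chi(u_i)|\le|\chi(u_i)-\frac c2u_i|\le\frac c2$. Taking the inner product of \eqref{eq:G} with $P_i\zeta_i=\zeta_i-q_iu_i$ therefore gives
\[
q_i\sum_{j\ne i}r_ja_{ij}t_{ij}\le(1-q_i^2)^{1/2}\big(\tfrac c2+o(1)\big).
\]
Hence $\sum_{j\ne i}r_j\psi(t_{ij})\le c/\sqrt2+o(1)$. By \eqref{eq:rad}, $r_i\ge\frac1{2c}-\frac1{\sqrt2}-o(1)>\frac17$. Now \eqref{eq:pair} gives \eqref{eq:all}.

\subsection{A matrix equation}
By \eqref{eq:all} and \eqref{eq:rad}, we have $\alpha_i=O(k^{-1/2})$, $r_i=1+o(1)$ and $t_{ij}=o(1)$ for all $i\neq j$. So the $\bar e_i$ lie on distinct axes. After permuting rows, $\bar e_i=\omega_ie_i$ with $\omega_i=\pm1$. Write
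\[
U=\Omega+Z,\qquad\Omega=\diag(\omega_i).
\]
The rows $z_i$ of $Z$ have length $2\sin(\alpha_i/2)$. By \eqref{eq:apriori}, $\alpha_i\le\epsilon_i+o(k^{-1/2})$. So \eqref{eq:count} with $\nu=k^{-3/4}$ gives $\alpha_i\le(\gamma_0+o(1))/\sqrt k$ for all but $O(k^{3/4})$ indices, and
\begin{equation}\label{eq:ZF}
\|Z\|_F^2\le\sum_i\alpha_i^2\le\gamma_0^2+o(1)<\tfrac49 .
\end{equation}
Thus $U$, $W$ and their inverses have bounded norm. Also $\|T\|_F$, $\|A\|_F$ and $\sum_i\tau_i$ are $O(1)$.

We improve the error terms in three steps.
\begin{enumerate}
\item Choose two indices with $\tau_i=O(1/k)$. Applying $P_i$ to \eqref{eq:Ga} gives $P_ib=O(k^{-1/2})$ for both. The two vectors $u_i$ are nearly orthogonal, so $b=O(k^{-1/2})$. By \eqref{eq:rad}, $r_i=1+O(k^{-1/2})$ for all $i$.
\item Now \eqref{eq:Ga} gives $W^\top Ae_i=O(k^{-1/2})$, so $Ae_i=O(k^{-1/2})$ and $\tau_i=O(1/k)$ for all $i$. Since $\cP=O(1)$, equation \eqref{eq:sum} gives $m-k=O(1/k)$. The identity
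\begin{equation}\label{eq:col}
Te_i=\omega_iZe_i+Uz_i
\end{equation}
shows that the columns of $Z$ are $O(k^{-1/2})$.
\item By \eqref{eq:Ga}, the rows of $AW+c(W-\Omega)+\hp\one b^\top$ are $O(1/k)$, so its columns are $O(k^{-1/2})$. The columns of $W-\Omega$ and of $AW=A\Omega+A(W-\Omega)$ are also $O(k^{-1/2})$. Hence each entry of $b$ is $O(1/k)$. Then $u_i\cdot b=O(1/k)$, and \eqref{eq:rad} gives $r_i=1+O(1/k)$.
\end{enumerate}
We may therefore replace $W$ by $U$ and $A$ by $T$:
\begin{equation}\label{eq:M}
\text{every row of }\ TU+cZ+\hp\one b^\top\ \text{ is }O(1/k),\qquad U^\top\one=\one+O(k^{-1/2}).
\end{equation}
Moreover $1/q_i=|U^{-1}e_i|=|e_i-U^{-1}Ze_i|=1+o(1)$. So \eqref{eq:pair} becomes
\begin{equation}\label{eq:angle}
\alpha_i\le(2\gamma_0+o(1))/\sqrt k\qquad\text{for every }i.
\end{equation}

\subsection{All signs are positive}
We first show that $\|Z\|=o(1)$. Let $y\perp\one$ be a unit vector. Multiply the matrix in \eqref{eq:M} by $y^\top$ on the left and by $U^\top y$ on the right. Since $UU^\top=I+T$ and $ZU^\top+UZ^\top=T+ZZ^\top$,
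\begin{equation}\label{eq:ric}
|Ty|^2+\tfrac c2|Z^\top y|^2+(1+\tfrac c2)\,T[y]=o(1).
\end{equation}
As $\|A\|_F=O(1)$, there is a unit vector $y'\perp\one,y$ with $Ay'=o(1)$. Substituting \eqref{eq:wedge} in \eqref{eq:rot} gives $A[y]\,|W^{-1}y'|^2\ge-o(1)$. Since $\|A-T\|=o(1)$, we get $T[y]\ge-o(1)$. By \eqref{eq:ric}, $Ty$ and $Z^\top y$ are $o(1)$, uniformly in $y$.

Also $T[\hone]=|U^\top\hone|^2-1=o(1)$. Hence $\|T\|=o(1)$ and $Z=\hone v^\top+o(1)$, where $v=Z^\top\hone$. Applying $T=Z\Omega+\Omega Z^\top+ZZ^\top$ to $\hone$ gives
\[
\Omega v+(\hone\cdot\Omega v+|v|^2)\,\hone=o(1).
\]
The component along $\hone$ shows that $\hone\cdot\Omega v=-\frac12|v|^2+o(1)$, and then $|v|=\frac12|v|^2+o(1)$. Since $|v|\le\frac23$ by \eqref{eq:ZF}, we conclude that $\|Z\|=o(1)$.

Taking operator norms in \eqref{eq:M} now gives $b=o(k^{-1/2})$, so row $i$ reads $U^\top Te_i+cz_i=o(k^{-1/2})$. By \eqref{eq:col} and $1+c=\hp$,
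\[
\omega_i\Omega Ze_i+\hp z_i=o(k^{-1/2}).
\]
Together with \eqref{eq:angle}, this gives $|Ze_i|\le(\pi\gamma_0+o(1))/\sqrt k$. By the second part of \eqref{eq:M},
\[
1-\omega_i=\one\cdot Ze_i+o(1)\le\pi\gamma_0+o(1)<2 .
\]
Hence $\Omega=I$.

\subsection{Convexity along the segment to the target}
Consider $W_\lambda=(1-\lambda)I+\lambda W$ for $0\le\lambda\le1$, and evaluate the terms of \eqref{eq:form} there. Since $\|W_\lambda-I\|=o(1)$, the quantities $r_i-1$, $\sigma_i$, $\|T\|$, $\sum_{j\neq i}t_{ij}^2$ and $\tau_i$ at $W_\lambda$ are all $o(1)$. As $|a_{ij}-t_{ij}|+(1-s_{ij})=O(t_{ij}^2)$, also $\Gamma[\delta]=o(1)|\delta|^2$. By \eqref{eq:ZF}, the row norms of $W_\lambda$ sum to at least
\[
\tr W_\lambda=(1-\lambda)k+\lambda\sum_i|w_i|\cos\alpha_i\ge k-\tfrac29-o(1).
\]
Thus $\epsilon_i\le\frac29+o(1)$ and $G\succeq(c-\frac29-o(1))I\succ0$ along the segment. Both endpoints are critical, so $W=I$. \qed

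\section{Completion of the proof of Theorem~\ref{thm:gap}}\label{app:rest}

\subsection{Type II minima: proof of Lemma~\ref{lem:II}}
Put $\alpha=4/(\pi\sqrt k)$ and $g=(e_1+\dots+e_{k-1})/\sqrt{k-1}$. For distinct $i,j<k$, \eqref{eq:II} gives $t_{ij}=O(k^{-2})$ and $\sigma_i,\epsilon_i=O(1/k)$, and $t_{ik}=O(1/k)$ does not depend on $i$. For the last neuron, $\epsilon_k=\alpha+O(1/k)$ and $Y_k-P_k=\alpha gg^\top+O(1/k)$.

Let $|\delta|=1$ and $\kappa=|\sum_i\delta_i|$. Set $x=\sum_{j<k}\delta_{kj}e_j$ and $y=\sum_{j<k}\delta_{jk}e_j$. Since $a_{ik}$ does not depend on $i$, we have $\Gamma[\delta]=O((1+\kappa)/k)$. Since $n_{kj}=e_j+O(1/k)$ and $n_{jk}=-e_k+O(k^{-1/2})$, the pairs $(j,k)$ give $\Theta[\delta]\ge\frac12|x-y|^2-O(1/k)$. By \eqref{eq:form},
\[
G[\delta]-c\ge\kappa^2+\tfrac12|x-y|^2-\alpha|x|^2-\alpha|g\cdot x|-O(1/k).
\]
Now $|x|^2+|y|^2\le1$ implies $|x|^2\le\frac12+|x-y|$. Also $|g\cdot x|\le|x-y|+(1+\kappa)/\sqrt{k-1}$. Minimizing over $\kappa$ and $|x-y|$ leaves $G[\delta]-c\ge-\alpha/2-O(1/k)$. \qed

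\subsection{The case $d>k$: proof of Lemma~\ref{lem:pad}}
For $W\in M(k,d)$ define the $k\times k$ matrix $M$ by $M_{ij}=d^{-1}\tr G_{ij}$. By \eqref{eq:blocks} and \eqref{eq:R},
\[
M_{ii}=\pi+\tr(X_i-Y_i)/r_i,\qquad M_{ij}=\hp+a_{ij}\quad(i\ne j).
\]
Since $M[y]=d^{-1}\sum_lG[ye_l^\top]$, we have $\lmin(M)\ge\lmin(G)$. By \eqref{eq:grad}, column $l$ of $2\pi\nabla\cL(W)$ equals $MWe_l$ when $l>k$. So at a critical point with $G\succ0$, the last $d-k$ columns of $W$ vanish.

Now let $W=[W'\ 0]$ with $W'\in M(k,k)$, and let $G'$ be the normalized Hessian at $W'$. The losses agree, and by \eqref{eq:grad}, $W$ is critical if and only if $W'$ is. By \eqref{eq:blocks} and \eqref{eq:R}, $G$ is the direct sum of $G'$ and $d-k$ copies of $M$, as observed in \cite[Lemma 8]{SS}. The matrix $M$ is the same for $W$ and $W'$, so $\lmin(M)\ge\lmin(G')$. Hence $\lmin(G)=\lmin(G')$. \qed

\end{document}
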